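# A Short Proof of a Corrected Query Bound for Risk-Sensitive Reinforcement Learning with Human Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ni and Lai state that any tabular Conditional Value-at-Risk (CVaR) solver can learn from human feedback with unchanged sample complexity and $\tilde{\mathcal O}\big(\frac{d}{\beta^2\epsilon^2\alpha^2}\big)$ trajectory comparisons, where $d$ is the eluder dimension of the reward class $\mathcal R$. We show that this statement is false as printed, and we give a short proof of a corrected one. For a realizable class and a known link of slope at least $\beta$, our bound is $\mathcal O\big(\frac{d(\kappa+\ln(1/\delta))}{\beta^2\epsilon^2}\big)$. Here $d$ is the eluder dimension of the centered class at scale $\epsilon/4$, and $\kappa=\min\{d,\ln|\mathcal R|\}$. The bound applies to every solver, run at accuracy $\epsilon/2$, if the learner may choose the trajectories it compares. It does not involve the risk level $\alpha$, has the printed form whenever $\kappa=\tilde{\mathcal O}(\alpha^{-2})$, and is tight on a family of examples for small fixed $\delta$. We also treat comparisons of executed trajectories for error-tolerant solvers, and state–action comparisons.**

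***Index Terms*—reinforcement learning, CVaR, human feedback, eluder dimension, query complexity**

## I. Introduction

In Reinforcement Learning with Human Feedback (RLHF), an agent learns from a person's comparisons of its behaviors instead of from numerical rewards [2]. When rare failures matter, a natural objective is the Conditional Value-at-Risk (CVaR), the mean of the worst $\alpha$-fraction of returns [3]. Efficient CVaR solvers exist for observed rewards. It is therefore useful to know how many comparisons are needed to reuse them.

The main theorem of Ni and Lai [1, Theorem III.4] addresses this question. It asserts that their interface lets any tabular CVaR solver find an $\epsilon$-optimal policy with its usual number of samples and

$$\tilde{\mathcal O}\left(\frac{\dim_E(\mathcal R,\epsilon)}{\beta^2\epsilon^2\alpha^2}\right)\tag{1}$$

comparisons. **We do not prove this statement as printed, because it is false.** No learner attains (1) in general.

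In this work, we prove a corrected statement, Theorem III.3. It departs from the printed one in three ways, and Section IV gives a counterexample for each.

1. The factor $\alpha^{-2}$ is replaced by $\kappa=\min\{d,\ln|\mathcal R|\}$. Quadratic growth in the dimension can be unavoidable (Example IV.2).
2. The dimension $d$ is that of the rewards centered at a reference trajectory. The uncentered dimension is not enough (Example IV.3).
3. The learner chooses which trajectories to compare. If it may compare only executed ones, some solvers cannot keep their sample complexity (Example IV.4). Proposition III.4 covers that protocol for solvers that tolerate reward errors.

We also divide the accuracy $\epsilon$ between the solver and the reward estimate.

The proof is short because the queries are fixed before any answer is seen. We take a maximal eluder-independent list of trajectories, compare each with the reference, and fit one reward by least squares. The list has at most $d$ entries by definition, and maximality turns accuracy on the list into accuracy everywhere. The solver then faces an ordinary Markov Decision Process (MDP), so its own guarantee applies.

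**Related Work:** The conference paper [1] prints no proof. The closest proof we know is for the P2R interface of Wang, Liu and Jin [4], on which [1] is modeled. That argument shows that a changing confidence set retains the true reward, bounds the number of times the set triggers a query, and shows that the returned labels are accurate. It also requires the solver to be robust to label errors. Its bound is quadratic in the eluder dimension of a class enlarged by constant shifts. Our main proof needs no confidence set, no probabilistic query count and no robustness lemma. In exchange, it compares chosen trajectories, which [4] disallows. Proposition III.4 works in the protocol of [4], still without a confidence set.

The ingredients are known. The eluder dimension is due to [5]. A longest independent sequence is used to control uniform error in [6, Appendix G.2], and [7] combines an eluder-based exploration count with least squares. Non-adaptive designs with rate $d\ln|\mathcal R|/\epsilon^2$ are obtained for contextual bandits in [8], through optimism and a regret bound. Reward learning is separated from exploration in [9]. Our lower bound adapts the multi-task bandit instance (see [10]) and the averaging argument of [11] to comparisons. Risk-sensitive regret under preference feedback is studied in [12], [13].

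Section II fixes the model, and Section III proves the main result. Section IV contains the counterexamples, on which that proof does not depend. Section V treats low-rank MDPs, and Section VI summarizes.

## II. Preliminaries

### A. Episodic MDPs

An MDP has $S$ states, $A$ actions, horizon $H$, a fixed initial state and unknown transitions. Let $\mathcal T$ be a known set containing every trajectory $\tau=(s_1,a_1,\dots,s_H,a_H)$ that can occur. A reward consists of deterministic functions $r_h(s,a)\in[0,1]$, and $r(\tau)=\sum_h r_h(s_h,a_h)$.

Policies may depend on the state–action history. This includes the budget-tracking policies of CVaR solvers, with the budget computed from the reward given to the solver. The law of $\tau$ under a fixed policy thus does not depend on the reward used to evaluate it.

### B. CVaR Optimization

For $\alpha\in(0,1]$, a policy $\pi$ and a bounded function $r$ on $\mathcal T$, define the CVaR and the suboptimality gap by

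$$J_r(\pi)=\sup_{b\in\mathbb R}\Big\{b-\alpha^{-1}\mathbb E_\pi\big[(b-r(\tau))^+\big]\Big\},\qquad \Delta_r(\pi)=\sup_{\pi'}J_r(\pi')-J_r(\pi).$$

The formula shows that $J_r$ is nondecreasing in $r$, that $J_{r+c}=J_r+c$ for constants $c$, that $J_{2r}=2J_r$, and that $J_r(\pi)\le\mathbb E_\pi[r(\tau)]$. A policy is *$\epsilon$-optimal* for $r$ if $\Delta_r(\pi)\le\epsilon$.

A *solver* for a reward class is an algorithm **Alg** with the following guarantee. Given access to any fixed reward in the class, it uses at most $C(\epsilon,\alpha,\delta)$ episodes and, with probability at least $1-\delta$, returns an $\epsilon$-optimal policy for that reward. It may read step rewards, episode returns or the whole reward table.

### C. Function Approximation

**Definition II.1** (Eluder dimension [5], in the form used in [1]). A point $x$ is *$\eta$-independent* of $x_1,\dots,x_m$ for a class $\mathcal F$ if some $f,g\in\mathcal F$ satisfy

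$$\sum_{j\le m}(f-g)(x_j)^2\le\eta^2\quad\text{and}\quad |(f-g)(x)|\ge\eta .$$

The dimension $\dim_E(\mathcal F,\eta)$ is the greatest length of a sequence in which, for a single $\eta'\ge\eta$, every point is $\eta'$-independent of its predecessors.

### D. Human Feedback

The true reward $r^\star$ is never observed. A query on $\tau,\tau'\in\mathcal T$ returns a fresh Bernoulli bit with mean $\sigma(r^\star(\tau)-r^\star(\tau'))$.

**Assumption II.2** (Link). The link $\sigma:[-H,H]\to[0,1]$ is known, and there is $\beta>0$ with $\sigma(y)-\sigma(x)\ge\beta(y-x)$ whenever $x\le y$.

This is the integrated form of the condition $\sigma'\ge\beta$ in [1]. It implies $\beta\le 1/(2H)$.

If $Z$ is the average of $n$ independent bits minus its mean, Hoeffding's inequalities [14] give

$$\mathbb E e^{\lambda Z}\le e^{\lambda^2/(8n)},\qquad \Pr(|Z|>t)\le 2e^{-2nt^2}.\tag{2}$$

## III. Risk-Sensitive RLHF with a Fixed Query List

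**Assumption III.1** (Realizability). The reward $r^\star$ lies in a known class $\mathcal R$ of rewards.

Fix a reference trajectory $\tau_0$. Write $r_{\tau_0}(\tau)=r(\tau)-r(\tau_0)$ and $\mathcal R_{\tau_0}=\{r_{\tau_0}:r\in\mathcal R\}$. If all rewards agree at $\tau_0$, then $\mathcal R_{\tau_0}$ and $\mathcal R$ have the same eluder dimension. Vector norms below are Euclidean.

---

**Algorithm 1** Fit, then solve

**Given:** scale $\eta>0$, repetition count $n$, solver **Alg** for $\mathcal R$.

1. Start with an empty list. While some unlisted trajectory is $\eta$-independent of the list for $\mathcal R_{\tau_0}$, append it. Call the result $\tau_1,\dots,\tau_m$.
2. Compare each $\tau_j$ with $\tau_0$ exactly $n$ times. Let $\bar o_j$ be the average answer.
3. Put $p(r)=\big(\sigma(r_{\tau_0}(\tau_j))\big)_{j\le m}$, and choose $\hat r\in\mathcal R$ minimizing $\|p(r)-\bar o\|$. If there is no minimizer, come within $\beta\eta/3$ of the infimum.
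4. Run **Alg** on the environment with reward $\hat r$, and return its policy.

---

The only fact about CVaR that the main proof needs is the following.

**Lemma III.2.** *If $|\hat r(\tau)-r^\star(\tau)-c|\le\eta$ for some constant $c$ and all $\tau\in\mathcal T$, then $\Delta_{r^\star}(\pi)\le\Delta_{\hat r}(\pi)+2\eta$ for every policy $\pi$.*

*Proof.* Monotonicity and translation give $|J_{\hat r}-J_{r^\star}-c|\le\eta$ at every policy. Apply this at $\pi$ and at any competitor $\pi'$, and subtract. ∎

**Theorem III.3.** *Suppose Assumptions II.2 and III.1 hold. Let $\eta>0$, $\delta\in(0,1/2)$ and $\dim_E(\mathcal R_{\tau_0},\eta)\le d<\infty$. Put $\kappa=\min\{d,\ln|\mathcal R|\}$, and take an integer*

$$n\ge\frac{10\,(\kappa+\ln(1/\delta))}{\beta^2\eta^2}.$$

*For every solver for $\mathcal R$, Algorithm 1 uses at most $C(\epsilon,\alpha,\delta)$ episodes and at most $dn$ comparisons of trajectories of its choice. With probability at least $1-2\delta$, its output is $(\epsilon+2\eta)$-optimal for $r^\star$.*

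*Proof.* Definition II.1 gives $m\le d$, and only Step 4 uses episodes. This proves both counts.

Let $Z=\bar o-p(r^\star)$, whose coordinates are independent and satisfy (2). Let $u(r)=p(r)-p(r^\star)$. We claim that, with probability at least $1-\delta$,

$$\|u(\hat r)\|\le\beta\eta.\tag{3}$$

*Case $\kappa=d$.* By (2), $\mathbb E e^{nZ_j^2}\le 1+\int_1^\infty 2t^{-2}\,dt=3$. Markov's inequality then gives $n\|Z\|^2\le d\ln3+\ln(1/\delta)$ with probability at least $1-\delta$. Since $\ln 3<10/9$, this implies $\|Z\|\le\beta\eta/3$. By Step 3, $\|u(\hat r)\|\le 2\|Z\|+\beta\eta/3\le\beta\eta$.

*Case $\kappa=\ln|\mathcal R|$.* Put $W(r)=2\langle u(r),Z\rangle-\|u(r)\|^2/2$. By (2), $\mathbb Ee^{nW(r)}\le1$. So with probability at least $1-\delta$, we have $nW(r)\le\ln(|\mathcal R|/\delta)$ for all $r\in\mathcal R$. Here $\hat r$ is an exact minimizer, so $\|u(\hat r)-Z\|^2\le\|Z\|^2$, which says that $\|u(\hat r)\|^2\le 2W(\hat r)$. This gives (3).

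By (3) and Assumption II.2, the error $e=\hat r_{\tau_0}-r^\star_{\tau_0}$ satisfies $\sum_j e(\tau_j)^2\le\eta^2$. A trajectory with $|e(\tau)|>\eta$ would be unlisted and $\eta$-independent of the list, contrary to Step 1. Hence $|e|\le\eta$ on all of $\mathcal T$.

Conditionally on the comparisons, $\hat r$ is a fixed member of $\mathcal R$. The solver therefore returns an $\epsilon$-optimal policy for $\hat r$ with probability at least $1-\delta$. Lemma III.2, with $c=\hat r(\tau_0)-r^\star(\tau_0)$, completes the proof. ∎

For a target accuracy $\epsilon\le H$, run the solver at accuracy $\epsilon/2$, set $\eta=\epsilon/4$, and take the least admissible $n$. This uses at most $C(\epsilon/2,\alpha,\delta)$ episodes and

$$\mathcal O\left(\frac{d\,(\kappa+\ln(1/\delta))}{\beta^2\epsilon^2}\right)\tag{4}$$

comparisons. The bound is $\tilde{\mathcal O}(d/(\beta^2\epsilon^2\alpha^2))$ when $d\le\alpha^{-2}$, and also when $\mathcal R$ is finite and $\ln|\mathcal R|$ is counted as a logarithmic factor. We make no claim about the running time of Steps 1 and 3.

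The same argument works when only executed trajectories may be compared. Call a solver *$\eta$-tolerant* if it learns rewards only through episode returns, and keeps its guarantee when the return of each episode $\tau$ is replaced by a label within $\eta$ of $r^\star_{\tau_0}(\tau)$. The labels may depend on the past and on independent randomness. This is the type of hypothesis made in [4].

**Proposition III.4.** *Keep the assumptions and parameters of Theorem III.3, and let **Alg** be $\eta$-tolerant. Then an $\epsilon$-optimal policy can be found with probability at least $1-2\delta$, using at most $C(\epsilon,\alpha,\delta)$ episodes and at most $dn$ comparisons, each between an executed trajectory and $\tau_0$.*

*Proof.* Start with an empty list and any $\hat r\in\mathcal R$. When **Alg** produces $\tau$, check whether $\tau$ is unlisted and $\eta$-independent of the list. If so, append it, compare it $n$ times with $\tau_0$, and repeat Step 3. In either case, return the label $\hat r_{\tau_0}(\tau)$. The list never has more than $d$ entries.

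The bounds (2) hold for $Z_j$ conditionally on everything that precedes the comparisons of $\tau_j$. Hence

$$3^{-k}\exp\Big(n\sum_{j\le k}Z_j^2\Big)\quad\text{and}\quad\exp\Big(n\sum_{j\le k}\big(2u_j(r)Z_j-u_j(r)^2/2\big)\Big),$$

held constant once the list stops growing, are nonnegative supermartingales starting at $1$. By Ville's inequality, such a process ever exceeds $t$ with probability at most $1/t$. Using this in place of Markov's inequality proves (3) for all fits simultaneously, with probability at least $1-\delta$.

Each trajectory, when labeled, is either listed or not $\eta$-independent of the list. On this event its label therefore has error at most $\eta$. The run then coincides with one in which labels are clipped to within $\eta$ of $r^\star_{\tau_0}(\tau)$. By tolerance, the clipped run fails with probability at most $\delta$. ∎

For state–action comparisons, the oracle compares two entries of the reward table. Let $N$ be the number of entries. Then $N=SA$ for step-independent rewards, which is the count used in [1, Proposition III.5], and $N=SAH$ in general.

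**Proposition III.5.** *Suppose Assumption II.2 holds, and let **Alg** be any solver for all tables in $[0,1]^N$. With probability at least $1-2\delta$, a $(2\epsilon+2\eta)$-optimal policy is found using at most $C(\epsilon,\alpha,\delta)$ episodes and $Nn$ state–action comparisons, where $n=\lceil 2H^2\ln(2N/\delta)/(\beta\eta)^2\rceil$. Apart from a fixed reference entry, an entry is compared only when the solver or its policy first reads it.*

*Proof.* Put $t=\beta\eta/(2H)$. Compare each entry $z$ with the reference $z_0$ exactly $n$ times, obtaining the average $\bar o_z$. Choose $x_z\in[-1,1]$ with $|\sigma(x_z)-\bar o_z|\le t$, or $x_z=0$ if there is none. Give the solver the table $\hat r(z)=(1+x_z)/2$.

By (2), with probability at least $1-\delta$ every $\bar o_z$ is within $t$ of its mean. Then $|x_z-r^\star(z)+r^\star(z_0)|\le\eta/H$ for all $z$. So $2\hat r(\tau)$ is within $\eta$ of $r^\star(\tau)+H(1-r^\star(z_0))$. An $\epsilon$-optimal policy for $\hat r$ is $2\epsilon$-optimal for $2\hat r$, and Lemma III.2 applies.

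Each $\hat r(z)$ depends only on its own comparisons. Postponing them until $z$ is first read does not change the law of the run. ∎

Taking $\eta=\epsilon$ and $N=SA$ gives $\tilde{\mathcal O}(SAH^2/(\beta^2\epsilon^2))$ comparisons. Up to a constant in the accuracy, this is the state–action bound of [1] without the factor $\alpha^{-2}$.

## IV. Limits of Risk-Sensitive RLHF with Trajectory Comparisons

Consider an MDP with one state and $A\ge2$ actions, so that a trajectory is a sequence of actions. For $\gamma\in(0,1]$ and $0<\beta\le1/(4H)$, let

$$r_\theta(a_1,\dots,a_H)=\gamma\sum_{h=1}^H\mathbf 1\{a_h=\theta_h\}\quad(\theta\in[A]^H),\qquad\sigma(x)=\tfrac12+\beta x.\tag{5}$$

The class $\mathcal R=\{r_\theta\}$ and this link satisfy the assumptions of [1].

**Theorem IV.1.** *Let $\alpha\in(0,1]$, $0<\epsilon\le H/8$ and $\gamma=8\epsilon/H$. Suppose a learner for (5) makes at most*

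$$Q\le\frac{AH^2}{6400\,\beta^2\epsilon^2}$$

*adaptively chosen trajectory comparisons, and runs any number of episodes. Then, for some $\theta$, its output fails to be $\epsilon$-optimal with probability at least $1/8$.*

*Proof.* Episodes reveal nothing about $\theta$. Let $\hat a$ be an action sequence drawn from the output policy. Fix a step $h$ and the other coordinates of $\theta$. Let $P_i$ be the joint law of the run and $\hat a$ when $\theta_h=i$. Let $P_0$ be this law when the reward at step $h$ is identically zero.

Let $N_i$ count the queries in which either trajectory takes action $i$ at step $h$, so that $\sum_iN_i\le2Q$. Only these queries have different means under $P_0$ and $P_i$. The means differ by at most $\beta\gamma$ and lie in $[1/4,3/4]$. The Bernoulli bound $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$ and the chain rule give

$$\frac1A\sum_{i=1}^A\mathrm{KL}(P_0\|P_i)\le\frac{16}{3}\beta^2\gamma^2\cdot\frac{2Q}{A}\le\frac{32}{300}<\frac18 .$$

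By Pinsker's and Jensen's inequalities,

$$\frac1A\sum_{i=1}^AP_i(\hat a_h=i)\le\frac1A+\frac14\le\frac34 .$$

Now draw $\theta$ uniformly. Let $G\in[0,8\epsilon]$ be $8\epsilon$ minus the mean return of the output policy. Summing over $h$ gives $\mathbb EG\ge\gamma H/4=2\epsilon$. Since $\mathbb EG\le\epsilon+8\epsilon\Pr(G>\epsilon)$, we get $\Pr(G>\epsilon)\ge1/8$. The optimal CVaR is $8\epsilon$, and CVaR never exceeds the mean, so the CVaR gap is at least $G$. ∎

The theorem also covers learners that meet their query bound only when they succeed, since they can be stopped after $Q$ queries. We take $\delta=1/20$ in the next three examples, so that $2\delta<1/8$.

**Example IV.2** (Quadratic growth in the dimension). Let $A=2$ in Theorem IV.1. We show that both $\mathcal R$ and $\mathcal R_{\tau_0}$ have eluder dimension at most $30H$ at scale $\epsilon/4$, and hence at scale $\epsilon$. The determinant argument is that of [5].

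Code the actions as $\pm1$. Then $(r_\theta-r_{\theta'})(a)=\langle w,x\rangle$, where $w=(\theta-\theta')/(2\sqrt H)$ and $x=\gamma\sqrt H\,a$. For the centered class, subtract from $x$ its value at $\tau_0$. In both cases $\|w\|\le1$ and $\|x\|\le16\epsilon$.

Suppose each of $x_1,\dots,x_m$ is $\lambda$-independent of its predecessors, where $\lambda\ge\epsilon/4$. Put $V_i=\lambda^2I+\sum_{j<i}x_jx_j^\top$. The witness $w$ for $x_i$ has $w^\top V_iw\le2\lambda^2$ and $\langle w,x_i\rangle^2\ge\lambda^2$. Cauchy–Schwarz gives $x_i^\top V_i^{-1}x_i\ge1/2$, so $\det V_{i+1}\ge\frac32\det V_i$. Bounding the determinant through the trace yields

$$(3/2)^{m/H}\le1+4096\,m/H,$$

which forces $m<30H$.

Fix any $\alpha$, and take $\epsilon=1/8$ and $\beta=1/(4H)$. Then (1) is $\tilde{\mathcal O}(H^3)$, while Theorem IV.1 requires $\Omega(H^4)$ comparisons. This refutes [1, Theorem III.4], whether or not the class is centered. On the same family, (4) is $\mathcal O(H^2/(\beta^2\epsilon^2))$, which matches Theorem IV.1 up to a constant.

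**Example IV.3** (Centering). Let $H=1$ and $\epsilon=1/(16A)$, so that $\gamma=1/(2A)$. Add the constant $2\gamma(i-1)$ to the reward $r_i$. The rewards stay in $[0,1]$, and neither comparisons nor gaps change. Theorem IV.1 therefore still requires $\Omega(\beta^{-2}\epsilon^{-3})$ comparisons.

Every nonzero difference $f$ of two shifted rewards has $\max|f|\le3\min|f|$. If $f$ witnesses the last point of a $\lambda$-independent sequence of length $m$, then

$$(m-1)\min f^2\le\lambda^2\le9\min f^2 .$$

So the uncentered dimension is at most $10$ at every scale. Thus (1) remains false with any fixed power of that dimension.

**Example IV.4** (Executed trajectories). In (5), let $A=2$ and $\gamma=1$. Take $\alpha=1$ and target accuracy $1/3$. A solver that sees step rewards needs two episodes.

Consider a learner that executes $k$ trajectories, counting $\tau_0$, and compares only those. It can be simulated from their exact returns, which lie in $\{0,\dots,H\}$. For each value of its random seed, the simulation has at most $(H+1)^k$ possible outputs. A $1/3$-optimal policy plays $\theta$ with probability at least $2/3$, so each output is correct for at most one $\theta$.

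For uniform $\theta$, the success probability is thus at most $(H+1)^k2^{-H}$. The learner needs $\Omega(H/\ln H)$ episodes, however many comparisons it makes.

## V. Extension to Low-Rank MDPs

The proof of Theorem III.3 never uses finiteness of the state space. It therefore gives a regret bound for general MDPs with measurable rewards. For policies $\pi^1,\dots,\pi^K$, the regret under $r$ is $\sum_k\Delta_r(\pi^k)$.

**Corollary V.1.** *Suppose Assumptions II.2 and III.1 hold and $\delta\in(0,1/2)$. Let $\max\{1,\dim_E(\mathcal R_{\tau_0},1/\sqrt K)\}\le d\le K$ and $\kappa=\min\{d,\ln|\mathcal R|\}$. Suppose an algorithm has regret at most $B$ with probability at least $1-\delta$ for each fixed known reward in $\mathcal R$. After at most $K$ initial comparisons of chosen trajectories, it can be run so that its regret under $r^\star$ is at most*

$$B+\frac9\beta\sqrt{dK\,(\kappa+\ln(1/\delta))}$$

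*with probability at least $1-2\delta$.*

*Proof.* Take $n=\lfloor K/d\rfloor\ge K/(2d)$ and $\eta=\beta^{-1}\sqrt{10(\kappa+\ln(1/\delta))/n}$. Then $\eta\ge1/\sqrt K$, so $d$ bounds the dimension at scale $\eta$. As in Theorem III.3, Steps 1–3 give centered error at most $\eta$ everywhere, with probability at least $1-\delta$. Run the algorithm on $\hat r$. By Lemma III.2, the regret increases by at most $2K\eta$. ∎

For example, suppose the transitions factor as $\mathbb P_h(s'|s,a)=\langle\psi_h(s'),\phi_h(s,a)\rangle$ in dimension $d_{\rm rank}$. Suppose also that $\|\phi_h\|\le1$, that $\|\int\psi_hg\|\le\sqrt{d_{\rm rank}}$ for all $[0,1]$-valued $g$, and that the factors lie in a known finite class $\mathcal F$. Then the policies from $K$ iterations of the ELA algorithm [15] satisfy the hypothesis with

$$B=\tilde{\mathcal O}\Big(\alpha^{-1}H^3Ad_{\rm rank}^2\sqrt{K\ln(|\mathcal F|/\delta)}\Big).$$

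**Remark V.2.** The reward term printed in [1, Theorem IV.3] has no factor $\sqrt K$, but this factor cannot be dropped. Apply Theorem IV.1 with $H=1$, $A=2$, $\alpha=1$, $\epsilon=1/8$ and $\beta=(50K)^{-1/2}$ to the uniform mixture of the $K$ policies. Any learner with $K$ comparisons then has, on some instance, regret above $K/8$ with probability at least $1/8$. The printed bound is $\tilde{\mathcal O}(\sqrt K)$ for these parameters.

## VI. Conclusion

We have shown that the trajectory query bound of [1] fails as printed, and we have proved a corrected bound that is free of the risk level. When the learner may choose its comparisons, a maximal independent list, one least-squares fit and the monotonicity of CVaR suffice for every solver. When only executed trajectories may be compared, the same argument covers error-tolerant solvers, and some restriction on the solver is necessary.
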